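# SHARP BOUNCING RATES FOR SAMPLED-DATA EXTREMALS NEAR NONDEGENERATE BOUNDARY ARCS OF HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the contacts between a sampled-data extremal and the boundary of a state constraint of order $k\ge2$. The system is smooth, nonlinear and in continuous time, and the extremal is uniformly close to a nondegenerate boundary arc of the problem with permanent control. If the control evolves on any time scale of graininess at most $\delta$, there are at least $c\,\delta^{-2/(k+1)}$ contacts. This order is attained by a partition which alternates between two sampling periods. If $N$ equally spaced sampling times are perturbed by an independent, identically distributed, nonconstant jitter of at most a quarter of a period, the number of contacts is almost surely $N^{5/(2k+3)+o(1)}$. For these two families of partitions, the same exponents limit the speed at which the costate can converge.

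**Mathematics Subject Classification.** 34N05; 49K15; 49M25; 93C57.

**Keywords and phrases:** Sampled-data control, state constraints, time scales, bouncing trajectory phenomenon, jitter, obstacle problem.

## 1. INTRODUCTION

### 1.1. State constrained optimal control problems

The *order* of a state constraint is the number of time derivatives needed to make the control appear. For instance, a bound on the position of a system driven by a force has order two. With a permanent control, an optimal trajectory may follow the boundary of the constraint during a time interval, called a *boundary arc* (see [13, 16]). Under nondegeneracy conditions, such arcs persist under smooth perturbations of the data (see [14] for order two).

### 1.2. Sampled-data controls and bouncing trajectories

Sampling the control can destroy boundary arcs. Bourdin and Dhar [7] gave hypotheses under which a trajectory with piecewise constant control has only finitely many contacts with the boundary, and named this the *bouncing trajectory phenomenon*. Building on [8], Bettiol and Bourdin [5] proved a state constrained maximum principle for controls sampled on an arbitrary time scale. In their numerical example, the bounces coincide with the jumps of the costate.

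These results leave open how the number of bounces depends on the time scale. This number governs the size of a shooting problem, and it limits how well the sampled-data costate can approximate the permanent one. The convergence theorem for costates of Bourdin and Trélat [9] does not cover running state constraints.

### 1.3. Contributions of the present paper

Consider an extremal close to a nondegenerate boundary arc of order $k\ge2$, in the sense of Section 3.2. For a mesh of order $1/N$ we obtain the following counts.

| Sampling times | Number of contacts | Case $k=2$ |
|---|---|---|
| any time scale (Thm. 3.1) | at least $cN^{2/(k+1)}$ | at least $cN^{2/3}$ |
| two suitably alternating periods (Thm. 3.2) | of order $N^{2/(k+1)}$ | of order $N^{2/3}$ |
| random jitter (Thm. 3.3) | $N^{5/(2k+3)+o(1)}$ | $N^{5/7+o(1)}$ |

The exponents depend neither on the system nor on the law of the jitter. In Section 4.2 we exhibit a problem which bounces in every sampling interval when the clock is exact. A jitter of arbitrarily small fixed relative size removes all but a vanishing proportion of these bounces. To our knowledge, none of the three estimates was known.

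### 1.4. Related methods

We reduce the maximum principle to a scalar obstacle problem of order $2k$, with a rough obstacle generated by the sampling times. Length scales determined by a corrector appear in the work of Abedin and Feldman [1] on second-order oscillatory obstacle problems. The spacing of contacts with a random obstacle is the *gap problem* of shape constrained statistics [3, 12], where it is approached by Hermite interpolation. We use instead a local energy argument, in the spirit of the compact support results of Bernis [4]. Our upper bound in the random case uses Erdős's solution [11] of the Littlewood–Offord problem.

### 1.5. Organization of the paper

Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to optimal solutions of two classes of problems. The tools are collected in Section 5 and the main proofs are given in Section 6. One probabilistic lemma is proved in Appendix A.

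## 2. BASICS AND NOTATION

### 2.1. Time scales and sampling

The state evolves on $[0,1]$. The control evolves on a time scale $\mathbb T_1$, that is, a closed subset of $[0,1]$, which we assume to contain $0$ and $1$. A *cell* is a connected component of $[0,1]\setminus\mathbb T_1$. Throughout, $\delta>0$ is an upper bound for the lengths of the cells.

We denote by $P$ the orthogonal projection of $L^2$ which averages a function over each cell and leaves it unchanged on $\mathbb T_1$. A control $u$ is *sampled-data* if $Pu=u$.

The time scale will act through the function $w$ defined by
$$w(t):=\tfrac12(t-t')(t''-t)\ \text{ on each cell }(t',t''),\qquad w:=0\ \text{ on }\mathbb T_1 .$$
We have $0\le w\le\delta^2/8$, and the mean of $w$ over a cell of length $\ell$ is $\ell^2/12$.

### 2.2. Functions of bounded variation

Let $dz=a\,dt+a'\,d\eta$, and let $\Psi$ be of class $C^1$ near the closed convex hull of the range of $z$. Vol'pert's chain rule ([2], Thm. 3.96) reads
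$$d\Psi(z)=\langle\nabla\Psi(z),a\rangle\,dt+\langle\overline{\nabla\Psi},a'\rangle\,d\eta,\tag{2.1}$$
where the bar denotes the mean over the segment $[z(t^-),z(t^+)]$.

If $\theta$ vanishes outside an interval $J$ and has total variation $\operatorname{Var}\theta$ on $\mathbb R$, an integration by parts gives
$$\Big|\int\theta e\Big|\le\operatorname{Var}\theta\ \sup_{J'}\Big|\int_{J'}e\Big|,\tag{2.2}$$
where $J'$ ranges over the subintervals of $J$.

## 3. MAIN RESULTS AND COMMENTS

### 3.1. The problem and its extremals

We consider the problem
$$\begin{array}{ll}\text{minimize}&g(x(0),x(1)),\\ \text{subject to}&\dot x=f(x,u),\quad Pu=u,\quad u(t)\in U,\\&\psi(x(0),x(1))\in S,\quad h(x(t))\le0\ \text{ on }[0,1].\end{array}\tag{P}$$
Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, the function $h$ is scalar, the data are of class $C^1$, and $U$, $S$ are closed and convex. Time and running costs can be added as state variables. Set $H(x,u,q):=\langle q,f(x,u)\rangle$.

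Let $(x,u)$ solve (P), with $\psi$ submersive at $(x(0),x(1))$. Theorem 3.7 of [5] provides a nontrivial multiplier satisfying transversality conditions. It includes a costate $q$ of bounded variation and a finite nonnegative measure $d\eta$. On any interval $I$ where $u$ takes values in the interior of $U$, they satisfy
$$\dot x=f(x,u),\qquad dq=-\nabla_xH\,dt+\nabla h(x)\,d\eta,\tag{3.1}$$
$$\int_K\nabla_uH\,dt=0\ \text{ for each cell }K\subset I,\qquad\nabla_uH=0\ \text{ a.e. on }\mathbb T_1\cap I,\tag{3.2}$$
$$h(x)\le0,\qquad h(x)=0\ \text{ on }\operatorname{supp}d\eta.\tag{3.3}$$
An *extremal on $I$* is any $(x,u,q,d\eta)$ satisfying (3.1)–(3.3) with $u$ bounded and sampled-data.

### 3.2. Nondegenerate boundary arcs

Fix an integer $k\ge2$ and a compact interval $I\subset[0,1]$. We make the following hypotheses.

- **(H1)** The functions $f$ and $h$ are of class $C^\infty$. With $h_0:=h$ and $h_{j+1}:=\langle\nabla_xh_j,f\rangle$, the functions $h_0,\dots,h_{k-1}$ do not depend on $u$.
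- **(H2)** $(x^*,u^*,q^*,d\eta^*)$ is an extremal on $I$ for $\mathbb T_1=[0,1]$. On $I$, the control $u^*$ is continuous, $\nabla_u^2H(x^*,u^*,q^*)$ is negative definite, and $d\eta^*=\nu^*dt$ with $\nu^*$ continuous and positive. In particular $h(x^*)=0$ on $I$.
- **(H3)** The function $\gamma:=h_{k+1}(x^*,u^*)$ does not vanish on $I$.

By the implicit function theorem, $u^*$ is of class $C^1$. Differentiating $h_k(x^*,u^*)=0$ gives
$$\gamma=-\langle\nabla_uh_k(x^*,u^*),\dot u^*\rangle .\tag{3.4}$$
Thus (H3) says that the order is exactly $k$ and that the boundary control moves in a direction seen by the constraint.

Fix a compact interval $I'$, of positive length, in the interior of $I$. An extremal is called *nearby* if
$$\|(x,u,q)-(x^*,u^*,q^*)\|_{L^\infty(I)}\le\varepsilon_0,$$
where $\varepsilon_0>0$ is a small constant depending only on the data, the arc and $I'$. Its number of contacts is
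$$\mathcal N:=\#\{t\in I'\mid h(x(t))=0\}.$$

The letters $c,C$ denote positive constants independent of $\mathbb T_1$, of $\delta$ and of the nearby extremal. The symbols $O$ and $o$ are uniform in the same sense.

### 3.3. Statements and comments

We say that an extremal is *resolved at scale $r$* if
$$0\le-h(x)\le Cr^{2k}\ \text{ on }I',\qquad c|J|-Cr\le\eta(J)\le C(|J|+r)\ \text{ for all intervals }J\subset I'.\tag{3.5}$$
In that case $\mathcal N\ge c/r$ for small $r$, and the jumps of $q$ in $I'$ are $O(r)$.

**Theorem 3.1** (Arbitrary time scales). *Assume (H1)–(H3). For $\delta$ small enough and every time scale whose cells have length at most $\delta$, every nearby extremal is resolved at scale $\delta^{2/(k+1)}$. In particular*
$$\mathcal N\ge c\,\delta^{-2/(k+1)}.$$

Let $\lambda$ be a positive integer multiple of $\delta$. The *alternating partition* has period $\delta$ on the blocks $[2i\lambda,(2i+1)\lambda]$ and period $\delta/2$ on the blocks $[(2i+1)\lambda,(2i+2)\lambda]$. It is truncated at $1$.

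**Theorem 3.2** (Sharpness). *Assume (H1)–(H3). There is $c_1>0$ such that, if $\delta$ is small and $\lambda\le c_1\delta^{2/(k+1)}$, every nearby extremal for the alternating partition satisfies $\mathcal N\le C/\lambda$. For the largest such $\lambda$,*
$$c\,\delta^{-2/(k+1)}\le\mathcal N\le C\,\delta^{-2/(k+1)}.$$

Let $\theta_1,\theta_2,\dots$ be independent random variables with a common law on $[-\frac14,\frac14]$ which is not a Dirac mass. The *jittered partition* consists of $t_0=0$, $t_N=1$ and $t_i=(i+\theta_i)/N$ for $0<i<N$. In this setting the constants may also depend on the law.

**Theorem 3.3** (Random jitter). *Assume (H1)–(H3) and let $\varepsilon>0$. With probability at least $1-C_\varepsilon N^{-2}$, every nearby extremal for the jittered partition is resolved at scale $(N^{-5}\log N)^{1/(2k+3)}$ and satisfies*
$$c\,\Big(\frac{N^5}{\log N}\Big)^{1/(2k+3)}\le\mathcal N\le N^{5/(2k+3)+\varepsilon}.$$
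*Hence, almost surely, every sequence of nearby extremals satisfies $\mathcal N=N^{5/(2k+3)+o(1)}$.*

**Corollary 3.4** (Costates). *Assume (H1)–(H3). Every nearby extremal satisfies $\|q-q^*\|_{L^1(I')}\ge c/(\mathcal N+1)$. This error is therefore at least $c\,\delta^{2/(k+1)}$ for the extreme partition of Theorem 3.2, and at least $cN^{-5/(2k+3)-\varepsilon}$ on the event of Theorem 3.3.*

The proofs are given in Section 6.

**Remark 3.5.** The exponents have a heuristic explanation. In a time $r$ without contact, the extremal bends by about $r^{2k}$. It has to clear an obstacle which is a $(k-1)$-fold primitive of $w$. At scale $r$, this obstacle has roughness $\delta^2r^{k-1}$ in the worst case and $\delta^{5/2}r^{k-3/2}$ under jitter. Equating these quantities with $r^{2k}$ gives the two scales
$$r_1:=\delta^{2/(k+1)},\qquad r_2:=\delta^{5/(2k+3)}.$$
We keep this notation. Since $k\ge2$, we have $\delta\ll r_2\ll r_1$.

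**Remark 3.6.** By Corollary 3.4, the costate of [5] cannot satisfy a first-order error estimate near such an arc uniformly over all partitions, even if the ratio between any two cell lengths is bounded. Indeed, this ratio is at most $3$ for jittered partitions.

**Remark 3.7.** Our results do not cover junction points or first-order constraints. Nor do they cover Hamiltonians that are affine in $u$, such as that of the min-max example in [5]. Theorem 3.3 determines the exponent, and we do not know whether the factor $N^{o(1)}$ can be removed in this generality.

## 4. APPLICATION TO OPTIMAL SOLUTIONS

### 4.1. Control-affine systems with quadratic control cost

Consider the problem of minimizing $\int_0^1(\frac12|u|^2+L(x))\,dt$ over sampled-data controls $u\in L^2$, subject to
$$\dot x=f_0(x)+F(x)u,\qquad x(0)=x_0,\qquad h(x)\le0.$$
The data are smooth, $f_0$ and $F$ are globally Lipschitz, $L\ge0$ and $h(x_0)<0$. The next result is a routine compactness argument, similar to that of [9].

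**Proposition 4.1.** *Assume (H1), that the permanent problem has a unique solution $(x^*,u^*)$, and that $\nabla_uh_k(x^*,u^*)\neq0$ on $[0,1]$. Then this solution has a unique normal multiplier. If (H2) and (H3) hold on a neighborhood of $I$, then for small $\delta$ the sampled-data problem has solutions, and each of them is a nearby extremal.*

*Proof.* The map $u\mapsto x$ from $L^2$ to $C([0,1])$ is of class $C^1$, and it sends weakly convergent sequences to uniformly convergent ones. Put $E(u):=h(x)$.

Let $\xi$ be the linearized trajectory at $u^*$ in a direction $v$. The $k$-th derivative of $E'(u^*)v$ is $\langle\nabla_xh_k,\xi\rangle+\langle\nabla_uh_k,v\rangle$. Choosing $v$ in feedback form, we see that the range of $E'(u^*)$ contains every smooth function vanishing to order $k$ at $0$. Take $v$ such that $E'(u^*)v=-t^k$. Then $E(u^*)+E'(u^*)v<0$ on $[0,1]$.

This is Robinson's qualification condition, so a normal multiplier exists ([6], Thm. 3.9). It is unique, by the description of the range and because multipliers vanish near $0$.

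For small $s>0$, the control $u^*+sv$ is strictly feasible, and so is $P(u^*+sv)$ for small $\delta$. Hence sampled-data solutions $u_\delta$ exist and the optimal values converge. Uniqueness gives $u_\delta\rightharpoonup u^*$, and the convergence of the costs makes this convergence strong.

Consequently $E(u_\delta)+E'(u_\delta)Pv\le-c$ for small $\delta$. Normal multipliers $d\eta_\delta$ therefore exist and have bounded mass. Their weak* limits are multipliers for $u^*$, so they equal $d\eta^*$. Since $d\eta^*$ has no atom near $I$, the variation of constants formula gives $q_\delta\to q^*$ uniformly near $I$. Finally $u_\delta=P(F(x_\delta)^\top q_\delta)\to u^*$ uniformly on $I$. $\square$

### 4.2. An example in which jitter removes almost all bounces

For $k\ge2$ and a finite partition, consider the problem
$$\text{minimize }\int_0^1\Big(\tfrac12(u-t)^2+y\Big)dt,\qquad y^{(k)}=u-t,\quad y\ge0,\quad y^{(j)}(0)=y^{(j)}(1)\ \ (j<k).\tag{4.1}$$
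By coercivity and strict convexity in $u$, it has a unique solution, and $\min y=0$. The permanent solution is $y^*=0$, $u^*=t$. It satisfies (H1)–(H3) on every $I\subset(0,1)$, with $\nu^*=\gamma=1$.

We check that the solutions are nearby extremals. Let $q_1,\dots,q_k$ be the costates of $y,\dots,y^{(k-1)}$. They satisfy periodic boundary conditions. If the cost multiplier vanished, periodicity and (3.2) would force the whole multiplier to vanish. We may therefore write
$$dq_1=dt-d\eta,\qquad\dot q_i=-q_{i-1}\ \ (i\ge2),\qquad Pq_k=P(u-t).$$
By periodicity, $d\eta$ has mass one and $q_1,\dots,q_{k-1}$ have mean zero. So $q_2,\dots,q_k$ are uniformly Lipschitz.

Comparison with the control $Pt$ shows that the optimal cost tends to $0$. Hence $q_k\to0$ and $u-t\to0$ uniformly. The other $q_i$ tend to $0$ as distributions. This convergence is locally uniform in $(0,1)$, because $t-q_1$ is monotone and $q_2,\dots,q_k$ are uniformly Lipschitz. The costate of the time variable vanishes at $1$ and has derivative $q_k-(u-t)$, so it tends to $0$ as well.

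For the uniform partition with $N$ cells, Problem (4.1) is invariant under the rotation by $1/N$ of the circle $\mathbb R/\mathbb Z$. By uniqueness, $y$ is $1/N$-periodic and **bounces in every sampling interval**. For the jittered partition, Theorem 3.3 shows that almost surely only $N^{5/(2k+3)+o(1)}$ bounces remain in $I'$.

## 5. PRELIMINARIES FOR THE PROOFS

### 5.1. Reduction to a scalar equation

The three theorems are local in time. Covering $I'$ by finitely many intervals, we may assume that $I$ is as short as we wish. We work in the interior of the convex hull of $\mathbb T_1\cap I$, which misses at most a length $\delta$ at each end of $I$. Put
$$y:=-h(x),\qquad d_j:=\min(k-1,\,2k-1-j).$$

It is classical that the multiplier first appears in the $2k$-th derivative of $y$ (compare [16]). The next lemma adds the terms created by sampling.

**Lemma 5.1.** *For a nearby extremal and small $\delta$, the mass of $d\eta$ is at most $C$, and each closed cell contains at most $k+1$ zeros of $y$. There are Lipschitz functions $y_0=y,y_1,\dots,y_{2k-2}$ and a function $y_{2k-1}$ of bounded variation such that*
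$$\dot y_j=y_{j+1}+e_j\quad(j\le2k-2),\qquad(-1)^k\,dy_{2k-1}=\beta\,d\eta-\nu\,dt,\tag{5.1}$$
*where $c\le\beta,\nu\le C$ and $e_j=0$ for $j<k-2$. For $k-2\le j\le2k-2$ we have $e_j=m_jw+\tilde e_j$, with the following properties.*

1. *$\tilde e_j=0$ on $\mathbb T_1$, and $|\tilde e_j|\le C\delta^2(\delta+\eta(K))$ on each cell $K$. In particular $\int|\tilde e_j|\le C\delta^3$.*
2. *$|m_j|\le C$ and $|m_{k-2}|\ge c$.*
3. *On an open interval $J$ of length $\rho$, the variation of $m_j$ is at most $C(\rho+\eta(J))$. Moreover $m_j$ is within $C\big(\rho^{d_j-1}(\rho+\eta(J))+\delta\big)$ of a polynomial of degree less than $d_j$.*

*Proof.* **Step 1: commutation relations.** Put $z:=(x,q)$ and $G(z,u):=\nabla_uH$. By (H2), the map $(z,u)\mapsto(z,v):=(z,G(z,u))$ is a diffeomorphism from a neighborhood $\mathcal O$ of the arc onto a product of two balls, the second being centered at $0$. For $I$ short and $\varepsilon_0$ small, nearby extremals stay in a fixed compact convex subset of $\mathcal O$. Let $u=V(z)$ solve $G=0$, and write $\Psi^\circ(z):=\Psi(z,V(z))$.

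Consider on $\mathcal O$ the vector fields
$$D:=f\cdot\nabla_x-\nabla_xH\cdot\nabla_q,\qquad Z_i:=\nabla h_i(x)\cdot\nabla_q\quad(i\le k-1),$$
which act with $u$ fixed. A direct computation gives
$$Z_iD=DZ_i-Z_{i+1}\quad(i\le k-2),\qquad Z_iG=\nabla_uh_{i+1}\quad(i\le k-1).$$

For $0\le d\le k-1$, let $\mathcal A_d$ be the algebra of smooth functions annihilated by $Z_0,\dots,Z_{d-1}$. We apply this notation to vectors componentwise. Then $G\in\mathcal A_{k-1}$ and
$$\Psi\in\mathcal A_d,\ d\ge1\quad\Longrightarrow\quad D\Psi\in\mathcal A_{d-1},\quad Z_{d-1}D\Psi=-Z_d\Psi.\tag{5.2}$$
Since they annihilate $G$, the fields $Z_0,\dots,Z_{k-2}$ keep the same expression in the coordinates $(z,v)$. They therefore commute with $\nabla_v$ and with $\Psi\mapsto\Psi^\circ$.

Define $\Phi_0:=-h$ and $\Phi_{j+1}:=(D\Phi_j)^\circ$. In the coordinates $(z,v)$ we have
$$D\Phi_j=\Phi_{j+1}+\langle A_j,G\rangle,\qquad A_j(z,v):=\int_0^1(\nabla_vD\Phi_j)(z,sv)\,ds.$$
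For $j\le k-1$ we have $\Phi_j=-h_j$. Thus $A_j=0$ for $j\le k-2$, while $A_{k-1}$ and $\Phi_k$ belong to $\mathcal A_{k-1}$.

Suppose that $k\le j\le2k-2$ and $\Phi_j\in\mathcal A_d$ with $d=d_j$. The function $Z_d\Phi_j$ does not depend on $v$. So (5.2) gives $A_j\in\mathcal A_d$, $\Phi_{j+1}\in\mathcal A_{d-1}$ and $Z_{d-1}\Phi_{j+1}=-Z_d\Phi_j$. By induction,
$$\Phi_j,\,A_j\in\mathcal A_{d_j}\subset\mathcal A_1\qquad(j\le2k-2).$$
Since $Z_{k-1}V=-(\nabla_u^2H)^{-1}\nabla_uh_k$, we also obtain, near the arc,
$$(-1)^kZ_0\Phi_{2k-1}=-Z_{k-1}\Phi_k=-\langle\nabla_uh_k,(\nabla_u^2H)^{-1}\nabla_uh_k\rangle^\circ>0.\tag{5.3}$$

**Step 2: the equations.** By (2.1) and (3.1), we have $d\Psi=D\Psi\,dt+\overline{Z_0\Psi}\,d\eta$ along an extremal. This holds everywhere if $\Psi$ depends only on $z$, and inside each cell in general. The second term vanishes when $\Psi\in\mathcal A_1$.

In particular, on each cell $G$ is uniformly Lipschitz with mean zero, so $|G|\le C\delta$. By (3.2), $G$ has a primitive $b$ vanishing on $\mathbb T_1$, and $|b|\le C\delta^2$. Set
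$$y_j:=\Phi_j(z)-\langle A_j,b\rangle\quad(j\le2k-2),\qquad y_{2k-1}:=\Phi_{2k-1}(z).$$
The function $\langle A_j,b\rangle$ vanishes on $\mathbb T_1$ and is uniformly Lipschitz on the closed cells, so it is Lipschitz. Differentiation gives (5.1) with
$$e_j=\langle B_j,b\rangle,\qquad B_j:=A_{j+1}-DA_j\quad(j\le2k-3),\qquad B_{2k-2}:=-DA_{2k-2},$$
and with $\beta=(-1)^k\overline{Z_0\Phi_{2k-1}}$ and $\nu=(-1)^{k+1}D\Phi_{2k-1}(z,u)$.

Along the permanent arc, $b$ and all the $y_j$ vanish, so that $\nu=\beta\nu^*>0$ there. By (5.3) and continuity, $c\le\beta,\nu\le C$ for nearby extremals. Since $y_{2k-1}$ is bounded, so is the mass of $d\eta$.

Inside a cell, $y^{(k+1)}=-h_{k+1}(x,u)$ does not vanish, by (H3). Rolle's theorem then bounds the number of zeros.

**Step 3: the forcing terms.** On a cell $K$ we have $\ddot b=DG$ and $\ddot w=-1$, and both $b$ and $w$ vanish at the ends. The oscillation of $DG$ on $K$ is $O(\delta+\eta(K))$, and $|u-V(z)|\le C\delta$. This proves property 1 with
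$$m_j:=M_j(z),\qquad M_j:=-\langle B_j,DG\rangle^\circ\in\mathcal A_{d_j-1}.$$
On the permanent arc, $B_{k-2}=A_{k-1}=-(\nabla_u^2H)^{-1}\nabla_uh_k$ and $DG=-\nabla_u^2H\,\dot u^*$. By (3.4), $M_{k-2}=\gamma$ there, and property 2 follows.

The variation of $z$ on $J$ is $O(\rho+\eta(J))$, which gives the first part of property 3. For the second part, we claim that if $\Psi=\Psi(z)\in\mathcal A_d$, then $\Psi(z(t))$ is within $C(\rho^d(\rho+\eta(J))+\delta)$ of a polynomial of degree at most $d$. For $d=0$ this follows from the variation bound. For $d\ge1$, the derivative of $\Psi(z(t))$ is $(D\Psi)^\circ+O(\delta)$ with $(D\Psi)^\circ\in\mathcal A_{d-1}$, and we conclude by induction. $\square$

### 5.2. An obstacle problem of order $2k$

Write $I_\ell(t):=(t-\ell,t+\ell)$. In this subsection, $Y$ is continuous and satisfies, in the sense of distributions,
$$(-1)^kY^{(2k)}=d\zeta-\nu\,dt,\qquad d\zeta\ge0,\qquad0<c_*\le\nu\le C_*.\tag{5.4}$$

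If (5.4) holds on $I_{2\ell}(t)$, then
$$\ell^{2k-1}\zeta(I_\ell(t))+\sum_{j<2k}\ell^j\sup_{I_\ell(t)}|Y^{(j)}|\le C\Big(\ell^{2k}+\frac1\ell\int_{I_{2\ell}(t)}|Y|\Big).\tag{5.5}$$
Indeed, testing (5.4) with a nonnegative cutoff bounds the first term. On $I_\ell(t)$, the function $Y$ differs from a polynomial of degree less than $2k$ by a function whose $j$-th derivative is $O(\ell^{2k-1-j}(\ell+\zeta(I_\ell(t))))$. The equivalence of norms on polynomials then gives (5.5).

**Lemma 5.2.** *Let $I''$ be a compact interval containing $I'$ in its interior. There are $\ell_0,C>0$, depending only on $k,c_*,C_*,I',I''$, with the following property. Suppose that (5.4) holds on $I''$, that $0<r\le\ell_0$, and that*
$$|Y|\le\ell_0^{2k}\ \text{ and }\ Y\ge-r^{2k}\ \text{ on }I'',\qquad Y\le r^{2k}\ \text{ on }\operatorname{supp}d\zeta .$$
*Then $|Y^{(j)}|\le Cr^{2k-j}$ on $I'$ for $j<2k$, and $|\zeta(J)-\int_J\nu|\le Cr$ for every interval $J\subset I'$.*

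*Proof.* We first show that there are $R,R'\ge2$ such that, whenever $I_{4R\ell}(t)\subset I''$,
$$\ell\ge R'r\ \text{ and }\ |Y|\le\ell^{2k}\text{ on }I_{4R\ell}(t)\quad\Longrightarrow\quad|Y(t)|\le(\ell/2)^{2k}.\tag{5.6}$$
The constants $C$ in the proof of (5.6) do not depend on $R$ or $R'$.

By (5.5), we have $|Y^{(j)}|\le C\ell^{2k-j}$ on $I_{3R\ell}(t)$ and $\zeta(I_{3R\ell}(t))\le CR\ell$. For $i=1,2$, take a cutoff $0\le\chi\le1$ equal to $1$ on $I_{iR\ell}(t)$, supported in $I_{(i+1)R\ell}(t)$, with $|\chi^{(j)}|\le C(R\ell)^{-j}$. Testing (5.4) with $\chi Y$ gives
$$\int\chi Y\,d\zeta-\int\chi Y\nu=\int\chi\,(Y^{(k)})^2+\sum_{j=1}^k\binom kj\int\chi^{(j)}Y^{(k-j)}Y^{(k)}.$$

In the $j$-th term of the sum, integrate by parts $k-j$ times to remove the derivatives from the factor $Y^{(k-j)}$. We obtain integrals of $Y\chi^{(l)}Y^{(2k-l)}$ with $1\le l\le k$, and $|\chi^{(l)}Y^{(2k-l)}|\le C/R$.

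Moreover $\int\chi Y\,d\zeta\le CR\ell r^{2k}$ and $|Y|\le Y+2r^{2k}$. Setting $E_i:=\int_{I_{iR\ell}(t)}|Y|$, we deduce that
$$E_i\le CR\ell r^{2k}+\frac CR\,E_{i+1}\qquad(i=1,2).$$
Since $E_3\le6R\ell^{2k+1}$, we get $E_1\le C\ell\,(Rr^{2k}+\ell^{2k}/R)$. Now (5.5) with radius $\alpha\ell$, where $0<\alpha<1$, gives
$$|Y(t)|\le C\alpha^{2k}\ell^{2k}+\frac C\alpha\Big(Rr^{2k}+\frac{\ell^{2k}}R\Big).$$
Choosing $\alpha$ small, then $R$ large, then $R'$ large proves (5.6).

Take $\ell_0$ such that $(8R+3)\ell_0$ is less than the distance from $I'$ to the ends of $I''$. Apply (5.6) with $\ell=\ell_0,\ell_0/2,\dots$ as long as $\ell\ge R'r$. In total we lose at most $8R\ell_0$ at each end of $I''$, and we obtain $|Y|\le(R'r)^{2k}$ on what remains.

Inequality (5.5) with $\ell=r$ bounds the derivatives on a neighborhood of $I'$. Integrating (5.4) over $J$ gives the last assertion. $\square$

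### 5.3. Two properties of jittered partitions

For the jittered partition we take $\delta:=2/N$, so that all cells have length between $\delta/4$ and $\delta$. Put
$$X_i:=\tfrac1{12}(1+\theta_{i+1}-\theta_i)^3,\qquad\bar w:=N^{-2}\,\mathbb EX_1\in[0,\delta^2].$$

**Lemma 5.3.** *With probability at least $1-N^{-2}$, for all $\rho\ge\delta$ and all intervals $J\subset[0,1]$ of length at most $\rho$,*
$$\Big|\int_J(w-\bar w)\Big|\le C\delta^{5/2}(\rho\log N)^{1/2}.\tag{5.7}$$

*Proof.* Since $t_j-t_i=(j-i)/N+O(\delta)$, the integral equals $N^{-3}\sum(X_i-\mathbb EX_i)+O(\delta^3)$, where the sum runs over $O(\rho/\delta)$ consecutive indices. The terms of even index are bounded and independent, and so are those of odd index. Apply Hoeffding's inequality [15] to both sums and take a union bound over the at most $N^2$ ranges of indices. $\square$

Define
$$W(t):=\int_0^t\frac{(t-\tau)^{k-2}}{(k-2)!}\,w(\tau)\,d\tau,\qquad a(\rho):=\delta^{5/2}\rho^{k-3/2}.$$
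The next lemma says that no polynomial can rest on the graph of $\pm W$ at many well separated points. It is proved in Appendix A.

**Lemma 5.4.** *Let $0<\varepsilon<1/2$, $C_1>0$ and $\omega:=\delta^{\varepsilon/(2k)}$. There is an integer $R$, independent of $N$, such that the following holds with probability $1-O(N^{-2})$. Let $J\subset[0,1]$ be an open interval of length $\rho\ge\delta^{1-2\varepsilon}$. Let $\Xi=\pi\pm W$, where $\pi$ is a polynomial of degree less than $2k$, and suppose that $\Xi\ge-C_1\delta^\varepsilon a(\rho)$ on $J$. Then the set $\{t\in J\mid\Xi(t)\le C_1\delta^\varepsilon a(\rho)\}$ does not contain $R$ points at mutual distances at least $\omega\rho$.*

## 6. PROOFS OF THE MAIN RESULTS

### 6.1. A general criterion and the proof of Theorem 3.1

Fix $\varphi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,2k-1$. Set
$$\Gamma_0(t):=\mathbf 1_{[0,\infty)}(t)-\int_{-\infty}^t\varphi,\qquad\Gamma_{j+1}(t):=\int_{-\infty}^t\Gamma_j .$$
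For $j\le2k-2$, both $\Gamma_j$ and $\varphi^{(2k-1-j)}$ have bounded variation, are supported in $[-1,1]$, and are orthogonal to the polynomials of degree at most $2k-2-j$.

With $\varphi_r:=r^{-1}\varphi(\cdot/r)$ and $\Gamma_{j,r}:=r^j\Gamma_j(\cdot/r)$, define
$$Y:=y-\sum_{j=k-2}^{2k-2}e_j*\Gamma_{j,r}.\tag{6.1}$$
Since $(e*\Gamma_{j,r})^{(j+1)}=e-e*\varphi_r$, system (5.1) gives
$$(-1)^kY^{(2k)}=\beta\,d\eta-\Big(\nu-(-1)^k\sum_je_j*\varphi_r^{(2k-1-j)}\Big)dt.\tag{6.2}$$

**Proposition 6.1.** *There is $c_0\in(0,1)$ such that the following holds for small $\delta$. Suppose that $\bar w\in[0,\delta^2]$ and $r>0$ satisfy*
$$\Big|\int_J(w-\bar w)\Big|\le c_0r^{k+2}\quad\text{for all intervals }J\subset I\text{ with }|J|\le2r.\tag{6.3}$$
*Suppose also that either (a) $\bar w=0$ and $r=c_0^{-1/(k+1)}r_1$, or (b) $r_2\le r\le r_1$. Then every nearby extremal is resolved at scale $r$, and $|Y^{(k-1)}|\le Cr^{k+1}$ on $I'$. The constants do not depend on $r$.*

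In case (a), condition (6.3) holds for every time scale, because $w\le\delta^2/8$ and $c_0r^{k+2}=\delta^2r$. Thus case (a) gives Theorem 3.1.

*Proof.* Choose a compact interval $I''$ in the interior of $I$ which contains $I'$ in its interior. Let $J$ be an open interval of length $2r$ centered in $I''$. Let $\theta$ vanish outside $J$, satisfy $\operatorname{Var}\theta\le C$, and be orthogonal to the polynomials of degree at most $2k-2-j$.

Write $e_j=m_j(w-\bar w)+\bar wm_j+\tilde e_j$. Lemma 5.1, (2.2) and (6.3) give
$$\Big|\int\theta e_j\Big|\le C\Big(c_0r^{k+2}+\bar w\,r^{d_j}\big(r+\eta(J)\big)+\delta^3\Big).$$
We have $r^{k+2}\le r^{2k-j}$. Also $\delta^3=o(r^{k+2})$, because $r\ge r_2$ and $5(k+2)<3(2k+3)$.

In case (a) the middle term vanishes. We treat this case first, so that in case (b) we may use Theorem 3.1 on an interval slightly larger than $I''$. It gives $r+\eta(J)\le Cr_1$. Since $2k-j-d_j\le3$, the middle term divided by $r^{2k-j}$ is then at most
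$$C\delta^2r_1r_2^{-3}=C\delta^{\,2+\frac2{k+1}-\frac{15}{2k+3}}.$$
The exponent is positive for $k\ge2$. In both cases we conclude that
$$\Big|\int\theta e_j\Big|\le C\,(c_0+o(1))\,r^{2k-j}.$$

Apply this estimate to $\theta=\Gamma_j((t-\cdot)/r)$ and to $\theta=\varphi^{(2k-1-j)}((t-\cdot)/r)$. For $c_0$ and then $\delta$ small enough, we obtain $|Y-y|\le r^{2k}$ on $I''$. We also obtain that the sum in (6.2) is at most half the lower bound of $\nu$ in absolute value.

Hence $Y$ satisfies (5.4) with $d\zeta=\beta\,d\eta$. By (3.3), $Y\ge-r^{2k}$ on $I''$ and $Y\le r^{2k}$ on $\operatorname{supp}d\zeta$. Finally $|Y|\le C\varepsilon_0+r^{2k}\le\ell_0^{2k}$ if $\varepsilon_0$ and $\delta$ are small. Lemma 5.2 now gives (3.5) and the bound on $Y^{(k-1)}$. $\square$

### 6.2. Proof of Theorem 3.2

Take $\bar w:=5\delta^2/96$. The mean of $w-\bar w$ is $\delta^2/32$ on a cell of length $\delta$, and $-\delta^2/32$ on a cell of length $\delta/2$. Therefore $|\int_J(w-\bar w)|\le\delta^2\lambda$ for every interval $J$.

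Let $\alpha\in(0,1)$ be a small constant to be chosen, and put $r:=\alpha r_1$ and $c_1:=c_0\alpha^{k+2}$. If $\lambda\le c_1r_1$, then (6.3) holds. Proposition 6.1 gives $|Y^{(k-1)}|\le C\alpha^{k+1}\delta^2$, with $C$ independent of $\alpha$. Differentiating (6.1), we find
$$y^{(k-1)}=Y^{(k-1)}+e_{k-2}-e_{k-2}*\varphi_r+O(\delta^2r).$$

Let $J$ be the intersection of $I'$ with one block, and let $M$ be a value of $m_{k-2}$ on $J$. By Lemma 5.1 and Theorem 3.1, we have $e_{k-2}=Mw+o(\delta^2)$ within distance $r$ of $J$. By (2.2), $(w-\bar w)*\varphi_r=O(\delta^2\lambda/r)=O(\alpha^{k+1}\delta^2)$. Recall that $|M|\ge c$. We can therefore fix $\alpha$ so that, for small $\delta$,
$$\big|y^{(k-1)}-M(w-\bar w)\big|\le|M|\,\delta^2/64\quad\text{on }J.\tag{6.4}$$

Suppose that $J$ contains at least $k$ zeros of $y$. Choose $k$ of them, $\tau_1<\dots<\tau_k$, including the first and the last. The divided difference of $y$ at these points vanishes. Hence $\int\mathcal B\,y^{(k-1)}=0$, where $\mathcal B$ is the B-spline with these knots and with integral one. It is nonnegative, unimodal and bounded by $(k-1)/(\tau_k-\tau_1)$ (see [10]).

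For the sign corresponding to the block, $w-\bar w\mp\delta^2/32$ has a primitive of size $O(\delta^3)$ on $J$. By (2.2),
$$\Big|\int\mathcal B\,(w-\bar w)\Big|\ge\frac{\delta^2}{32}-\frac{C\delta^3}{\tau_k-\tau_1}.$$
Together with (6.4), this forces $\tau_k-\tau_1\le C\delta$. All the zeros in $J$ thus lie in a bounded number of closed cells.

By Lemma 5.1, each block contains at most $C$ zeros in $I'$, and $\mathcal N\le C/\lambda$. The lower bound is Theorem 3.1. $\square$

### 6.3. Proof of Theorem 3.3

We work on the event of Lemma 5.3.

**Lower bound.** Put $r:=C_2(\delta^5\log N)^{1/(2k+3)}$ with $C_2$ large. Then (5.7) implies (6.3), and $r_2\le r\le r_1$ for large $N$. Proposition 6.1 applies.

**Upper bound.** We may assume that $\varepsilon<1/(4k+6)$. Constants may now depend on $\varepsilon$. Call an open interval $J\subset I'$ *light* if $|J|+\eta(J)\le\delta^\varepsilon r_2$.

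*Step 1: the shape of $y$.* Let $J$ be light, of length $\rho\ge\delta^{1-2\varepsilon}$, and let $M$ be a value of $m_{k-2}$ on $J$. We claim that there is a polynomial $\pi$ of degree less than $2k$ such that
$$|y-\pi-MW|\le C\delta^\varepsilon a(\rho)\quad\text{on }J.\tag{6.5}$$

Let $\mathcal I$ denote integration from the left end of $J$. The oscillation of $y_{2k-1}$ on $J$ is $O(\delta^\varepsilon r_2)$. By (5.1), modulo polynomials of degree less than $2k$,
$$y=\sum_{j=k-2}^{2k-2}\mathcal I^{j+1}\big(\tilde e_j+\bar wm_j+m_j(w-\bar w)\big)+O(\rho^{2k-1}\delta^\varepsilon r_2).$$
The last term is $O(\delta^\varepsilon a(\rho))$, because $\rho\le r_2$ and $r_2^{k+3/2}=\delta^{5/2}$. We estimate the other terms using Lemma 5.1.

- The terms $\tilde e_j$ contribute $O(\rho^{k-2}\delta^3)=O((\delta/\rho)^{1/2}a(\rho))$.
- We have $2k-3\le j+d_j\le2k-1$. So the terms $\bar wm_j$ contribute a polynomial of degree less than $2k$, plus $O(\delta^2\rho^{2k-3}r_2+\delta^3\rho^{k-1})$. This error is $O\big(((\delta/r_2)^2+(\delta/\rho)^{1/2})\,a(\rho)\big)$.
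- By (2.2) and (5.7), the terms $m_j(w-\bar w)$ with $j\ge k-1$ contribute $O(r_2\sqrt{\log N}\,a(\rho))$. So does $(m_{k-2}-M)(w-\bar w)$, since the variation of $m_{k-2}$ on $J$ is $O(r_2)$.

The factors $(\delta/\rho)^{1/2}$, $(\delta/r_2)^2$ and $r_2\sqrt{\log N}$ are all $O(\delta^\varepsilon)$. What remains is $M\mathcal I^{k-1}(w-\bar w)$, which equals $MW$ plus a polynomial of degree less than $k$. This proves (6.5).

*Step 2: covering the zeros.* Since $y\ge0$ and $|M|\ge c$, Lemma 5.4 applies to $\Xi:=(\pi+MW)/|M|$ with a fixed constant $C_1$. We now also work on the event of that lemma.

A maximal $\omega\rho$-separated set of zeros of $y$ in $J$ has fewer than $R$ elements. The zeros in $J$ are therefore covered by at most $R$ open subintervals of $J$, each of length at most $2\omega\rho$.

These subintervals are light, so we can repeat the argument on those of length at least $\delta^{1-2\varepsilon}$. For large $N$ we have $2\omega\le\delta^{\varepsilon/(4k)}$, and the process stops after at most $\lceil4k/\varepsilon\rceil$ steps. The zeros in any light interval are thus covered by $R^{\lceil4k/\varepsilon\rceil}$ intervals of length less than $\delta^{1-2\varepsilon}$. By Lemma 5.1, there are at most $C\delta^{-2\varepsilon}$ such zeros.

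The measure $dt+d\eta$ has bounded mass. Removing $O(\delta^{-\varepsilon}/r_2)$ of its quantiles, together with the ends of $I'$, cuts $I'$ into light intervals. Hence
$$\mathcal N\le C\delta^{-3\varepsilon}/r_2.$$
As $\varepsilon$ is arbitrary, the upper bound follows. The almost sure statement follows from the Borel–Cantelli lemma. $\square$

### 6.4. Proof of Corollary 3.4

We may assume that $\mathcal N$ is finite. By (5.3), $\nabla h(x^*)$ does not vanish. Put $\phi:=\langle\nabla h(x^*),q-q^*\rangle$. On an interval $J\subset I'$ without contact, (3.1) gives
$$\dot\phi=-\nu^*|\nabla h(x^*)|^2+O(\varepsilon_0)\le-c.$$
Hence $\int_J|\phi|\ge c|J|^2$. The contacts cut $I'$ into at most $\mathcal N+1$ such intervals. Summing over them and applying the Cauchy–Schwarz inequality gives the result. $\square$

## APPENDIX A. PROOF OF LEMMA 5.4

Take $R\ge2k+2$ and $N$ large.

**Step 1: reduction to finitely many events.** Suppose that the conclusion fails for some $J$, some $\Xi$ and some $R$ points. Choose a power of two $s$ with $\omega\rho/8<s\le\omega\rho/4$. Then $s\ge\delta^{1-\varepsilon}$. Put $\tau:=\delta^{\varepsilon/2}a(s)$. Since $\omega^k=\delta^{\varepsilon/2}$,
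$$C_1\delta^\varepsilon a(\rho)\le C\omega^{3/2}\tau\le\tau/2.$$

Discard the first and the last of the $R$ points. The others lie in intervals $Q_l=[a_l,a_l+s]\subset J$, for $l=1,\dots,R-2$, with $a_l\in s\mathbb Z$, $a_1\ge3s$ and $a_{l+1}-a_l\ge3s$. For each $l$ we have $|\min_{Q_l}\Xi|\le\tau/2$.

Since $|W|\le1$, we have $|\pi|\le2$ at $2k$ points whose mutual distances are at least $\delta$. By Lagrange interpolation, the coefficients of $\pi$ are $O(\delta^{-2k})$. Also $\tau\ge\delta^{k+2}$. We may therefore replace $\pi$, with a uniform error at most $\tau/2$, by a member of a deterministic family of at most $N^{C_k}$ polynomials, where $C_k$ depends only on $k$. After this replacement,
$$\Big|\min_{Q_l}\Xi\Big|\le\tau\qquad(l=1,\dots,R-2).\tag{A.1}$$

There are $O(\log N)$ choices for $s$, at most $N$ for $Q_1$, and at most $C/\omega$ for each further $Q_l$. So the number of choices of $s$, $\pi$, the sign and the $Q_l$ is at most $N^{C_k+2}(C/\omega)^R$. We fix one choice and estimate the probability of (A.1).

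**Step 2: monotone dependence on independent coins.** Let $\alpha_0\ne\alpha_1$ be two points of the support of the law of $\theta_1$. Let $U_0$ and $U_1$ be their neighborhoods of radius $|\alpha_1-\alpha_0|/10$.

For $i\in3\mathbb N$, realize $\theta_i$ as $\theta_i^{(\xi_i)}$, where $\theta_i^{(0)}$ and $\theta_i^{(1)}$ are independent copies and $\xi_i\in\{0,1\}$ is an independent fair coin. Call $i$ *usable* if $\theta_{i-1},\theta_{i+1},\theta_i^{(0)}\in U_0$ and $\theta_i^{(1)}\in U_1$. These events are independent and have a fixed positive probability.

Let $\Lambda_l$ be the set of usable $i$ with $i/N\in[a_l-3s/2,\,a_l-s/2]$. By Hoeffding's inequality, outside an event of probability at most $R\exp(-c\delta^{-\varepsilon})$, each $\Lambda_l$ has at least $cs/\delta$ elements. Assume this, and condition on everything except the coins indexed by the sets $\Lambda_l$.

Let $i\in\Lambda_l$. Put $T:=t_{i+1}-t_{i-1}$, and let $d$ be the distance from $t_i$ to the midpoint of $[t_{i-1},t_{i+1}]$. Then
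$$\int_{t_{i-1}}^{t_{i+1}}w=\frac{T^3}{48}+\frac{Td^2}4 .$$
We have $Nd\le\frac15|\alpha_1-\alpha_0|$ if $\xi_i=0$, and $Nd\ge\frac45|\alpha_1-\alpha_0|$ if $\xi_i=1$.

Switching $\xi_i$ from $0$ to $1$ thus adds to $w$ a function supported in $[t_{i-1},t_{i+1}]$, bounded by $\delta^2$, with integral at least $c\delta^3$. This leaves $W$ unchanged on $Q_1,\dots,Q_{l-1}$. At every point of $Q_l$, it increases $W$ by at least $c\delta^3s^{k-2}-C\delta^4s^{k-3}$. Since $\delta/s\to0$, this is at least $\Delta:=c'\delta^3s^{k-2}$ for some constant $c'>0$.

**Step 3: Erdős's argument.** Fix the coins of $\Lambda_1,\dots,\Lambda_{l-1}$. Then $\min_{Q_l}\Xi$ is a monotone function of the coins of $\Lambda_l$, and each switch changes it by at least $\Delta$. The coin configurations for which it lies in a given half-open interval of length $\Delta$ form an antichain.

By Sperner's theorem, an antichain of $\{0,1\}^p$ has at most $\binom p{\lfloor p/2\rfloor}\le2^p/\sqrt p$ elements. So the conditional probability that $|\min_{Q_l}\Xi|\le\tau$ is at most
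$$C\Big(1+\frac\tau\Delta\Big)\Big(\frac\delta s\Big)^{1/2}\le C\Big(\Big(\frac\delta s\Big)^{1/2}+\delta^{\varepsilon/2}\Big)\le C\delta^{\varepsilon/2}.$$

Revealing the coins of $\Lambda_1,\Lambda_2,\dots$ in turn, we see that (A.1) has probability at most $(C\delta^{\varepsilon/2})^{R-2}+R\exp(-c\delta^{-\varepsilon})$. By Step 1, the conclusion of the lemma fails with probability at most
$$N^{C_k+2}(C/\omega)^R\Big((C\delta^{\varepsilon/2})^{R-2}+R\,e^{-c\delta^{-\varepsilon}}\Big).$$
Since $\delta^{\varepsilon/2}/\omega\le\delta^{\varepsilon/4}$, this is $O(N^{-2})$ once $R$ is large enough in terms of $k$ and $\varepsilon$. $\square$
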